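# On the Held-Karp relaxation near cycle covers for the asymmetric traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fundamental extreme points of Carr and Vempala, which are the hardest points of the Held-Karp relaxation to round, are coordinatewise close to cycle covers. We ask for the integrality gap of the metric ATSP when an optimal solution is close to a cycle cover both coordinatewise and in cost. For the symmetric problem this gap tends to 1 with the distance $\delta$. We show that for the asymmetric problem it tends to exactly 3/2, provided the number $m$ of cycles in the cover satisfies $\sqrt\delta\log^3(m/\delta)\to0$. The lower bound needs only two cycles. The upper bound comes from a rounding procedure that pays for a connecting arc half on each of its two sides.

## 1. Introduction

A basic test of a relaxation is whether a nearly integral solution is nearly as expensive as a true solution. We study this for the Held-Karp relaxation of the metric *Asymmetric Traveling Salesman Problem* (ATSP). Its integrality gap is at least 2, by Charikar, Goemans and Karloff [4]. It is bounded by a constant, by Svensson, Tarnawski and Végh [15]. The constant was reduced by Traub and Vygen [16] and recently to below 12.27 by Hajiaghayi and Yun [9]. A constant bound also follows from the strong thin tree theorem [14].

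Our question comes from Carr and Vempala [3]. They take an extreme point with common denominator $k$ and expand each vertex into a directed cycle, called a *circle*. The result is a *fundamental extreme point*, which is at least as hard to round as the original. The arcs on the circles have values $1$ and $1-1/k$, and all other arcs have value $1/k$. Thus the hardest points lie within $1/k$ of a cycle cover. Their hardness, however, is inherited through the cost of the light arcs. *What is left of the gap when the circles carry nearly all of the cost?*

In this paper we show that what is left is exactly 3/2, as long as the number of circles is not too large in terms of the distance to the cover. We know of no earlier bound for such points that is better than the general one. Karp [11] showed that an optimal cycle cover can be patched into a tour at negligible cost when the costs are random, whereas our costs are arbitrary.

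The proof uses two tools. The first is a bound on the cost of a tour in terms of vertex potentials (Section 2), a dual form of the patching step in [1, 8]. The second is a classification of the light arcs according to how the fractional solution moves before and after them (Section 4). If it bounces between two places, either place can pay for the arc, and we charge one half to each. If it wanders, the charge can be spread until it is negligible. Section 3 shows that bouncing really does cost one half.

### 1.1. The relaxation and its nearly integral points

Let $G=(V,E)$ be a digraph with costs $c\ge0$. Write $x(U,V\setminus U)$ for the total value of the arcs leaving $U$. The relaxation minimizes $c\cdot x$ over all $x\geq 0$ satisfying

$$x(v,V\setminus v)=x(V\setminus v,v)=1\quad(v\in V),\qquad x(U,V\setminus U)\ge1\quad(\emptyset\ne U\subsetneq V).$$

As in [3], an *Eulerian graph* is spanning and connected, has indegree equal to outdegree at every vertex, and may repeat arcs. For metric costs it can be shortcut to a tour of no greater cost. A *cycle cover* is a union of vertex-disjoint directed cycles spanning $V$, and we call these cycles circles. The incidence vector of a multiset $F$ of arcs is $\chi^F$, and its cost is $c(F)$.

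**Definition 1.** *A feasible point $x$ is $\delta$-close to a cycle cover $A$ if*

$$x\ge(1-\delta)\chi^A\qquad\text{and}\qquad c\cdot x\le(1+\delta)c(A).$$

If all costs on the support lie in $[1,\Delta]$, the first condition implies the second with $\Delta\delta$ in place of $\delta$.

For the symmetric problem the corresponding question is easy. The remainder $x-(1-\delta)\chi^A$ costs at most $2\delta c(A)$, and it pays for a tree connecting the circles. Doubling this tree gives an Eulerian graph of cost at most $(1+4\delta)c(A)$. The directed answer is different.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $m\ge2$ and $0<\delta\le1/2$, and suppose that $\eta:=\sqrt\delta\ln^3(m/\delta)\le1$. If $x$ is $\delta$-close to a cycle cover with at most $m$ circles, then the support of $x$ contains an Eulerian graph of cost at most*

$$\left(\tfrac32+C\eta\right)c\cdot x.$$

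*Conversely, for every $\delta>0$ there are metric instances with an optimal solution $\delta$-close to a cover by two circles, and with integrality gap arbitrarily close to $3/2$.*

In particular, the worst gap tends to 3/2 as $\delta\to0$, both for each fixed $m\ge2$ and for $m$ as large as $\exp(\delta^{-1/7})$.

## 2. A bound in terms of potentials

Call $\pi:V\to\mathbf R$ a *potential* if $\pi(v)-\pi(u)\le c(uv)$ for every arc $uv$ of the graph under consideration. The *variation* and the *drop* of an arc are

$$d(uv)=|\pi(u)-\pi(v)|,\qquad p(uv)=\max\{0,\pi(u)-\pi(v)\}.$$

Both extend additively to multisets, and $d(e)\le\max\{c(e),p(e)\}$. If $F$ has indegree equal to outdegree everywhere, its total drop equals its total rise. Hence

$$p(F)\le c(F),\qquad d(F)\le2c(F).\tag{1}$$

**Lemma 1.** *Let $A$ be a cycle cover, and let $B$ be a multigraph with indegree equal to outdegree everywhere. Suppose that $T\subseteq B$, that $A\cup T$ is connected, and that $d(T)\le D$ for every potential on $A\cup B$. Then the arcs of $A\cup B$ support an Eulerian graph of cost at most $c(A)+c(T)+D$.*

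*Proof.* Consider the cheapest nonnegative flow whose addition to $T$ balances all degrees. The problem is feasible, since $B\setminus T$ is such a flow, and it has an integral optimum. By duality its value is the maximum of $\sum_{uv\in T}(\pi(u)-\pi(v))$ over all potentials, which is at most $D$. Add this flow to $A$ and $T$. □

We will also use three standard facts.

* **(F1)** A $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees [13, 17].
* **(F2)** Let a multigraph have at most $N$ vertices and minimum cut at least $\lambda>0$. For each positive integer $\alpha$, it has at most $N^{2\alpha}$ cuts of size at most $\alpha\lambda$ [10].
* **(F3)** A sum of independent 0/1 variables with mean $\mu$ is at least $t$ with probability at most $2^{-t}$, whenever $t\ge6\mu$ [12].

## 3. Fundamental extreme points with two circles

Let $k\ge4$ be an integer not divisible by 3. Take vertices $i^-,i^+$ for $i\in\mathbf Z_{2k}$, with the following arcs.

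| arc | value $x$ | cost |
|---|---|---|
| $i^-\to i^+$ | $1$ | 1 |
| $i^+\to(i+2)^-$ | $1-1/k$ | 1 |
| $i^+\to(i+3)^-$ (*light*) | $1/k$ | 2 |

This is the circulant digraph with steps 2 and 3, with each vertex split in two. Extend the costs to a metric by shortest paths.

The first two rows form a cycle cover $A$ with an even circle and an odd circle. The first and third rows form a Hamilton cycle $B$, since $\gcd(3,2k)=1$. We have

$$x=(1-1/k)\chi^A+\chi^B/k,\qquad c(A)=4k,\qquad c\cdot x=4k+2.$$

**Theorem 2.** *The point $x$ is an optimal extreme point, is fundamental in the sense of [3, Definition 3], and is $1/k$-close to $A$. Every tour costs at least $6k$. Thus the integrality gap of the instance is at least $3k/(2k+1)$.*

*Proof.* A set that splits a circle is left by an arc of $A$ and by an arc of $B$, so its cut has value at least 1. Each circle is left by $k$ light arcs. Hence $x$ is feasible. Closeness follows from the displayed values.

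The support is 3-regular, each vertex meets a 1-arc, and the fractional arcs form a Hamilton cycle of alternating directions. On this support the degree equations force all light arcs to have a common value. The tight cut between the circles fixes that value. So $x$ is a fundamental extreme point.

Place $i^-$ at position $i$ and $i^+$ at position $i+1$ on a ring of length $2k$. The cost of each arc is the distance it advances. For a circulation $f$ on these arcs, let $u_i$ be its value on $i^-\to i^+$, and let $l_i$ be its value on the light arc leaving $i^+$. The flow across the unit segment $[i,i+1]$ is

$$w=u_i+u_{i-1}+l_{i-2}.\tag{2}$$

By conservation, $w$ does not depend on $i$, and $c\cdot f=2kw$.

Any feasible point of the metric instance expands along shortest paths into such a circulation, with $u_i\ge1$ for all $i$ and $\sum_i l_i\ge2$. Summing (2) gives $c\cdot f\ge4k+2$, so $x$ is optimal. A tour expands into an integral circulation, so some $l_i$ is at least 1. Then (2) gives $w\ge3$, and the cost is at least $6k$. □

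Already $k=5$ gives $15/11>4/3$, which contradicts Conjecture 2 of [3]. That conjecture was first refuted in [4], and larger gaps on few vertices are known [6, 18]. The purpose of our example is that it converges to an integral point. The examples of [4] are half-integral.

## 4. The main rounding theorem

The upper bound follows from a statement that prices the circles and the remainder separately.

**Theorem 3.** *Let $A$ be a cycle cover with $m\ge2$ circles. Let $r\ge0$ be a circulation such that $r(U,V\setminus U)\ge1$ whenever $U$ is a nonempty proper union of circles. For every $c\ge0$ and $0<\epsilon\le1$, the support of $\chi^A+r$ contains an Eulerian graph of cost at most*

$$\left(\tfrac32+\epsilon\right)c(A)+O\!\left(\epsilon^{-1}\ln^6(2m/\epsilon)\right)c\cdot r.$$

We may assume that $r$ is rational. Indeed, the circulations on its support that satisfy the hypothesis form a rational polyhedron, and we may replace $r$ by a cheapest vertex. Put

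$$\ell=\ln(2m/\epsilon),\quad K=\lceil\kappa\ell^3/\epsilon\rceil,\quad L=100K,\quad q=2L,$$

$$R=\lceil8\ln(10m)\rceil,\quad N=4qm,\quad\Lambda=8\log_2N.$$

Here $\kappa\geq 1$ is an absolute constant to be fixed at the end. Until then, the constants hidden in $O(\cdot)$ do not depend on it.

Choose a multiple $k$ of $2q$ such that $kr$ is integral, and let $B$ be the multigraph with $\chi^B=kr$. Parallel copies are distinct arcs, and they are also distinct from the arcs of $A$. Fix a partition of $B$ into closed walks, and set

$$b=k/q,\qquad\lambda=b/10^4.$$

### 4.1. Clusters and contours

We build a set $T\subseteq B$ in at most $R$ rounds, starting from $T=\emptyset$. The components of $A\cup T$ are the *clusters*, and we stop if only one remains. As in [7], each round removes a constant fraction of the clusters, here in expectation.

Contracting the clusters in $B$ and ignoring directions gives the *cluster graph*. Initially it is $2k$-edge-connected, so by (F1) it has $k$ edge-disjoint spanning trees. After each round we replace each tree by a spanning tree of the new cluster graph contained in it. The arcs of the current trees are *active*. An inactive arc never becomes active.

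Every arc of $B$ has two *ends*, located at its tail and its head. Each cluster has a *contour*, which is a cyclic list of *items*. The items are the arcs of its circles and the ends located at its vertices.

The contour of a single circle lists its arcs in order, with the ends at each vertex placed between the entering and the leaving arc. Suppose that we add to $T$ an arc whose ends $s,t$ lie in contours $(s,P)$ and $(t,Q)$. We splice these into

$$(s,Q,t,P).$$

Thus a contour describes a closed undirected walk that traverses each circle arc of the cluster once and each of its $T$-arcs twice, once at each end.

Given a potential, let a circle arc $a$ have weight $d(a)$, and let each end of an arc $f\in T$ have weight $d(f)$. All other items have weight 0. Write $\operatorname{var}(X)$ for the weight of an interval $X$ of a contour, taken at the start of the round in which $X$ is used. The potentials at any two active ends in $X$ differ by at most $\operatorname{var}(X)$.

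### 4.2. One round

Suppose there are $m'\ge2$ clusters, and let $M=k(m'-1)$ be the number of active arcs. The round has five steps. None of them depends on a potential.

**(i) Blocks.** Each contour has at least $k$ active ends. Partition it into intervals, called *blocks*, each containing between $b/2$ and $b$ active ends. There are at most $4M/b\le N$ blocks in all. The *blocks of an active arc* are the two blocks that contain its ends. They lie in different clusters.

**(ii) Windows.** A closed walk of the fixed partition with fewer than $L$ active arcs is a *closed window*. Cut each other closed walk into consecutive subwalks, called *open windows*, each with between $L$ and $2L$ active arcs. There are at most $M/L$ open windows. In each, list the active ends in the order in which the walk meets them.

**(iii) Zipped and middle arcs.** Let $f$ be an active arc of an open window, with tail in block $X$ and head in block $Y$. Call $f$ *zipped* if $X$ contains an end listed after those of $f$, and $Y$ contains an end listed before them.

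If $f$ is not zipped, then its tail is the last listed end in $X$, or its head is the first listed end in $Y$. A block plays such a role for at most two arcs of the window. Hence any $8K$ unzipped active arcs of the window have ends in at least $4K$ distinct blocks.

If the window has more than $16K$ unzipped active arcs, call the first $8K$ of them *early*, the last $8K$ *late*, and the rest *middle*.

**(iv) Colours.** Colour the blocks with $K$ colours, and define a multigraph $H_i$ on the blocks of colour $i$. For each window $W$ with middle arcs, choose if possible an end $a(W,i)$ of an early arc and an end $z(W,i)$ of a late arc, both in blocks of colour $i$. Join their blocks by an edge of $H_i$, allowing loops.

Under a uniformly random colouring, this choice is impossible with probability at most $2e^{-4}<0.04$. Fix a colouring for which it is impossible for at most $0.04KM/L$ pairs $(W,i)$.

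As long as a component of some $H_i$ has a cut with fewer than $\lambda$ edges, delete those edges. From now on $H_i$ denotes what remains. A window is *good* if it has an edge in at least $K/2$ of the graphs $H_i$. The *usable* arcs are the active arcs of closed windows, the zipped arcs, and the middle arcs of good windows.

(The deletion of small cuts is borrowed from [2]. The colouring is related to the vertex sampling used for fault tolerance in [5].)

**(v) Drawing.** Each window independently *draws* at most one of its usable arcs, each with probability exactly $1/k$. A window that draws an arc is itself called drawn. This has probability at most $2L/k=1/b$.

Root all $k$ trees at one cluster. Each active arc is *owned* by the one of its two clusters that is farther from the root in its tree. Thus each non-root cluster owns $k$ arcs. Each cluster that owns a drawn arc keeps one such arc. Add to $T$ a maximal subset of the kept arcs that is acyclic in the cluster graph, and splice the contours.

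**Lemma 2.** *At least half of the active arcs are usable.*

*Proof.* In open windows, at most $16KM/L=0.16M$ active arcs are neither zipped nor middle.

Each cut deletion in (iv) increases the number of components. So at most $\lambda\cdot4M/b=0.04KM/L$ edges are deleted in all, and at most $0.08KM/L$ pairs $(W,i)$ lack an edge. Therefore at most $0.16M/L$ windows with middle arcs are not good. They contain at most $0.32M$ active arcs. The total loss is at most $0.48M$. □

### 4.3. The variation of the chosen arcs

For $f\in T$, let $W_f$ be its window and $S_f$ its owner, both taken in the round in which $f$ was added. For a zipped arc $f$, let $X_f,Y_f$ be its blocks in that round.

A zipped arc $f\in T$ is *spoiled* if some other arc, drawn in the same or a later round, has in its own round a block that shares an item with $X_f\cup Y_f$. Otherwise $f$ is *clean*. This partitions $T$ into the unzipped arcs $T_0$, the spoiled arcs $T_s$ and the clean arcs $T_c$.

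Let $\omega$ be the total cost of the drawn windows over all rounds, so that $c(T)\le\omega$. Let $A'$ be the set of circle arcs that in some round lie in a block of a drawn arc. Finally, put

$$\sigma=\sum_{f\in T_s}c(A\cap S_f),$$

where $A\cap S$ denotes the circle arcs in the cluster $S$.

The proof of the next lemma is deferred until after that of Theorem 3.

**Lemma 3.** *With positive probability all of the following hold.*

* (a) *$A\cup T$ is connected.*
* (b) *In every round, each block contains active ends from at most $\Lambda$ drawn windows.*
* (c) *In every round, each cut of size $s$ in a component of any $H_i$ has at most $\Lambda s/\lambda$ edges from drawn windows.*
* (d) *$\omega\le5Rq\,c\cdot r$, $\quad c(A')\le5Rc(A)/q$, and $\ \sigma\le40R^2c(A)/q$.*

Fix such an outcome, and let $\pi$ be any potential on $A\cup B$. The potential at an end means the potential at its vertex.

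**Lemma 4.**

$$d(T_0)\le\omega+O(\Lambda R)\left(q\,c\cdot r+\frac{c(A)+d(T)}K\right).$$

*Proof.* An arc $f$ of a closed window has $d(f)\le c(W_f)$, since the rest of the window leads from its head back to its tail.

Now consider the middle arcs added in one round. For the edge $h$ of $H_i$ that comes from a window $W$, put

$$D(h)=|\pi(a(W,i))-\pi(z(W,i))|.$$

The window leads from $a(W,i)$ through each middle arc $f$ to $z(W,i)$. Hence $d(f)\le c(W)+D(h)$. Averaging over the at least $K/2$ edges of a good window gives

$$\sum_f d(f)\le\sum_f c(W_f)+\frac2K\sum_{h\text{ drawn}}D(h),\tag{3}$$

where an edge is called drawn if its window is.

Let $\Gamma$ be the total weight of the contours. By (1), $\Gamma\le2c(A)+2d(T)$. For each block $X$, let $\phi(X)$ be the potential at one fixed active end in $X$. For an edge $h=XY$, let $\phi(h)=|\phi(X)-\phi(Y)|$. Then

$$|D(h)-\phi(h)|\le\operatorname{var}(X)+\operatorname{var}(Y).$$

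Each block lies in just one $H_i$. It has degree at most $b$ there, and by (b) it has degree at most $2\Lambda$ in drawn edges. Applying (c) to the level sets of $\phi$ in each component, we obtain

$$\sum_{h\text{ drawn}}D(h)\le2\Lambda\Gamma+\frac\Lambda\lambda\sum_h\phi(h)\le2\Lambda\Gamma+\frac\Lambda\lambda\Bigl(b\Gamma+\sum_hD(h)\Bigr).$$

Each window $W$ gives at most $K$ edges, each with $D(h)\le d(W)$. The windows are arc-disjoint, so (1) gives

$$\sum_hD(h)\le Kd(B)\le2Kk\,c\cdot r.$$

Since $b/\lambda=10^4$ and $k/\lambda=10^4q$, the last term of (3) is $O(\Lambda)(q\,c\cdot r+\Gamma/K)$. Now sum over the rounds. □

We turn to a zipped arc $f=uv$. Its window contains a later end $z_f\in X_f$ and an earlier end $a_f\in Y_f$. Following the window from $v$ to $z_f$, and from $a_f$ to $u$, gives two bounds:

$$d(f)\le c(W_f)+|\pi(u)-\pi(z_f)|,\qquad d(f)\le c(W_f)+|\pi(a_f)-\pi(v)|.\tag{4}$$

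The first involves only the tail's cluster, and the second only the head's. Their average is the source of the constant in Theorem 3.

**Lemma 5.**

$$d(T_c)\le\omega+\tfrac12c(A)+\tfrac12c(A')+d(T_0)+d(T_s).$$

*Proof.* Averaging (4) gives

$$d(f)\le c(W_f)+\tfrac12\bigl(\operatorname{var}(X_f)+\operatorname{var}(Y_f)\bigr).$$

For clean arcs $f$ the sets $X_f\cup Y_f$ are pairwise disjoint, since of two arcs with overlapping sets one would spoil the other. Moreover, if $X_f\cup Y_f$ contains an end of a zipped arc $g$ added in an earlier round, then $f$ spoils $g$.

Thus the only items of positive weight in these sets are arcs of $A'$ and ends of arcs in $T_0\cup T_s$, each counted at most once. Their total weight is at most $d(A')+2d(T_0)+2d(T_s)$. By (1),

$$d(A')\le p(A)+c(A')\le c(A)+c(A'),$$

and the lemma follows. □

**Lemma 6.** $\quad d(T_s)\le\omega+\sigma+R\bigl(\omega+d(T_0)\bigr)$.

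*Proof.* Let $S$ be a cluster at the start of some round. Form an auxiliary digraph on $S$ with the following arcs:

* its circle arcs, with their costs as lengths;
* both directions of each $g\in T_0$ inside $S$, with length $d(g)$;
* for each zipped $g\in T$ inside $S$, the arc $g$ with length $c(g)$, and an arc from the head of $g$ to the vertex of $z_g$, whose length is the cost of that part of $W_g$.

The two lengths in the last item sum to at most $c(W_g)$. Along every auxiliary arc, $\pi$ rises by at most its length.

Each merger of two clusters supplies an auxiliary arc in each direction between them. By induction the digraph is strongly connected. Taking a simple path, we see that any two potentials in $S$ differ by at most

$$c(A\cap S)+\sum_{g\in T\setminus T_0\text{ inside }S}c(W_g)+\sum_{g\in T_0\text{ inside }S}d(g).\tag{5}$$

For a spoiled arc $f$, use the inequality of (4) that involves its owner, and apply (5) to $S_f$. The owners of the arcs added in one round are distinct clusters. Hence the last two terms of (5) contribute at most $\omega+d(T_0)$ per round. □

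*Proof of Theorem 3.* Lemmas 5 and 6 give

$$d(T)\le\tfrac12c(A)+\tfrac12c(A')+2\sigma+(2R+3)\omega+(2R+2)d(T_0).$$

Substituting Lemma 4 and Lemma 3(d), we obtain

$$d(T)\le\tfrac12c(A)+\theta\bigl(c(A)+d(T)\bigr)+O(\Lambda R^2q)\,c\cdot r,\qquad\theta=O(\Lambda R^2/K).$$

We have $R=O(\ell)$ and $\Lambda=O(\ell+\ln\kappa)$. Thus $\theta=O(\epsilon(1+\ln\kappa)/\kappa)$, and we can fix $\kappa$ so that $\theta\le\epsilon/4$. Rearranging gives

$$d(T)\le\left(\tfrac12+\epsilon\right)c(A)+O(\ell^6/\epsilon)\,c\cdot r.$$

This holds for every potential. Also $c(T)\le\omega=O(\ell^4/\epsilon)\,c\cdot r$. The theorem follows from Lemma 1. □

*Proof of Lemma 3.* All estimates for a round are conditional on the preceding rounds.

For (a), consider a cluster that owns $u\le k$ usable arcs. By independence of the windows, it owns a drawn arc with probability at least $1-e^{-u/k}\ge u/(2k)$. By Lemma 2, the expected number of kept arcs is at least $(m'-1)/4$.

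The kept arcs have distinct owners, so they touch at least as many clusters as there are kept arcs. A maximal acyclic subset therefore contains at least half of them. Thus a round multiplies the expectation of $m'-1$ by at most $7/8$, and (a) fails with probability at most $me^{-R/8}\le1/10$.

For (b), a block has active ends in at most $b$ windows, each drawn independently with probability at most $1/b$. By (F3), it violates (b) with probability at most $2^{-\Lambda}=N^{-8}$.

For (c), the edges of a fixed $H_i$ come from distinct windows. They are drawn independently, each with probability at most $1/\lambda$. By (F2), a component has at most $N^{2\alpha+2}\le N^{4\alpha}$ cuts with size in $[\alpha\lambda,(\alpha+1)\lambda)$, for each integer $\alpha\ge1$. By (F3), each such cut violates (c) with probability at most $N^{-8\alpha}$. There are at most $N$ components over all colours. Hence (b) or (c) fails in some round with probability at most $3RN^{-3}<1/10$.

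For (d), the drawn windows of a round have expected cost at most $c(B)/b=q\,c\cdot r$. A circle arc lies in one block per round, and this block contains an end of a drawn arc with probability at most $b/k=1/q$. Therefore

$$\mathbf E\,\omega\le Rq\,c\cdot r,\qquad\mathbf E\,c(A')\le Rc(A)/q.$$

To bound $\sigma$, condition on a zipped arc $f$ being drawn. At most $2b$ other active arcs have an end in $X_f\cup Y_f$. So another arc drawn in the same round shares a block with $f$ with probability at most $2/q$.

Suppose that this does not happen and that $f$ is added. Splicing at $f$ turns $X_f\cup Y_f$ into two intervals of the new contour. They remain intervals until $f$ is spoiled, because until then all other splices occur outside them.

In any later round these two intervals contain at most $2b$ active ends. They therefore contain at most four whole blocks and meet at most four others. These blocks contain ends of at most $8b$ active arcs. Thus $f$ is first spoiled in that round with probability at most $8/q$.

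Altogether, a given zipped arc is drawn, added and spoiled with probability at most $8R/(qk)$. Each cluster owns at most $k$ arcs. Summing over clusters and rounds gives

$$\mathbf E\,\sigma\le8R^2c(A)/q.$$

By Markov's inequality, each part of (d) fails with probability at most $1/5$. The total failure probability is at most $4/5$. □

*Proof of Theorem 1.* The lower bound is Theorem 2 with $k$ large. For the upper bound, note that $c(A)\le(1+2\delta)c\cdot x$ and $\delta\le\eta$. If $A$ has one circle, we are done.

Otherwise put $r=x-(1-\delta)\chi^A$. This is a nonnegative circulation with $c\cdot r\le2\delta c(A)$. It agrees with $x$ on all arcs between circles, so Theorem 3 applies. Take $\epsilon=\eta$. Since $\ln(2m/\eta)\le2\ln(m/\delta)$, the second term in Theorem 3 is

$$O\bigl(\eta^{-1}\delta\ln^6(m/\delta)\bigr)c(A)=O(\eta)c(A).$$

The theorem follows. □

In the language of convex decompositions used in [3], the constant 3/2 is a sharp threshold.

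**Corollary 1.** *Under the hypotheses of Theorem 3, the vector*

$$\left(\tfrac32+\epsilon\right)\chi^A+O\!\left(\epsilon^{-1}\ln^6(2m/\epsilon)\right)r$$

*dominates a convex combination of Eulerian graphs. For the example of Section 3, with $m=2$, $|V|=4k$ and $r=\chi^B/k$, the vector $\alpha\chi^A+\beta r$ does so only if $\beta\ge(1-2\alpha/3)k$.*

*Proof.* If the first assertion failed, a nonnegative cost vector would separate the displayed vector from the dominant of the convex hull of the Eulerian graphs in its support, as in [3, Theorem 1]. This contradicts Theorem 3. For the second assertion, $c\cdot r=6$, so Theorem 2 gives $4k\alpha+6\beta\ge6k$. □

Above 3/2, the multiplier needed on the remainder is polylogarithmic in the number of circles. Below 3/2, it can be linear in the number of vertices even with two circles.

## 5. Remarks

The cost condition in Definition 1 cannot be dropped. The expansion of [3] works with any multiple of the common denominator. Apply it to an example from [4], giving the circle arcs cost zero. This yields points arbitrarily close to a cycle cover coordinatewise, with ratio arbitrarily close to 2.

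Our result is a bound on the integrality gap. We make no claim about running time, since the procedure handles $k$ explicit copies of the solution and $k$ may be exponentially large.

We have not removed the dependence on the number of circles. It comes from the $R$ rounds and from the union bound over cuts. We expect that it is unnecessary.

**Conjecture 1.** *Theorem 3 holds with the coefficient of $c\cdot r$ depending only on $\epsilon$.*

This would make the limit 3/2 uniform in $m$. The conjecture contains the constant integrality gap of [15] as the special case $c(A)=0$, after splitting each vertex into a circle of cost zero.

## References

[1] Asadpour, A., Goemans, M., Mądry, A., Oveis Gharan, S., Saberi, A.: An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. Oper. Res. **65**, 1043–1061 (2017)

[2] Benczúr, A., Karger, D.: Randomized approximation schemes for cuts and flows in capacitated graphs. SIAM J. Comput. **44**, 290–319 (2015)

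[3] Carr, R., Vempala, S.: On the Held-Karp relaxation for the asymmetric and symmetric traveling salesman problems. Math. Program. **100**, 569–587 (2004)

[4] Charikar, M., Goemans, M., Karloff, H.: On the integrality ratio for the asymmetric traveling salesman problem. Math. Oper. Res. **31**, 245–252 (2006)

[5] Dinitz, M., Krauthgamer, R.: Fault-tolerant spanners: better and simpler. PODC Proceedings, 2011

[6] Elliott-Magwood, P.: The integrality gap of the asymmetric travelling salesman problem. Ph.D. thesis, University of Ottawa, 2008

[7] Frieze, A., Galbiati, G., Maffioli, F.: On the worst-case performance of some algorithms for the asymmetric traveling salesman problem. Networks **12**, 23–39 (1982)

[8] Goemans, M., Harvey, N., Jain, K., Singh, M.: A randomized rounding algorithm for the asymmetric traveling salesman problem. arXiv:0909.0941, 2009

[9] Hajiaghayi, M., Yun, C.: A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498, 2026

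[10] Karger, D., Stein, C.: A new approach to the minimum cut problem. JACM **43**, 601–640 (1996)

[11] Karp, R.M.: A patching algorithm for the nonsymmetric traveling-salesman problem. SIAM J. Comput. **8**, 561–573 (1979)

[12] Mitzenmacher, M., Upfal, E.: Probability and Computing. Cambridge University Press, 2005

[13] Nash-Williams, C.St.J.A.: Edge-disjoint spanning trees of finite graphs. J. London Math. Soc. **36**, 445–450 (1961)

[14] OpenAI: The strong thin tree conjecture. Preprint, github.com/openai/math, 2026

[15] Svensson, O., Tarnawski, J., Végh, L.: A constant-factor approximation algorithm for the asymmetric traveling salesman problem. JACM **67**, Article 37 (2020)

[16] Traub, V., Vygen, J.: An improved approximation algorithm for the asymmetric traveling salesman problem. SIAM J. Comput. **51**, 139–173 (2022)

[17] Tutte, W.T.: On the problem of decomposing a graph into $n$ connected factors. J. London Math. Soc. **36**, 221–230 (1961)

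[18] Vercesi, E., Barta, J., Gambardella, L.M., Gualandi, S., Mastrolilli, M.: On the integrality gap of small asymmetric traveling salesman problems: a polyhedral and computational approach. arXiv:2506.10671, 2025
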